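# FEEDBACK ROUTING: A SHORT PROOF OF CONSTANT-GAP PLANNING FOR RECOVERING REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recovering-reward bandit, a planner pulls up to K of n arms per round, and an arm pays more, up to a bound L, the longer it has rested. A recent theorem shows that the renewal upper bound can be attained within L per round, whatever n, K and the reward curves may be. Its proof uses a randomized multiscale construction and a computer-evaluated certificate. We give a short elementary proof of the same guarantee, with the same constant and the same finite-horizon term. Our planner, Feedback Routing (FR), is deterministic and runs in polynomial time. It sends tokens to the arms through n alternating switches, wired according to a fixed point of a sorting map. The loss per round is controlled by the alternating sum of one sorted list in [0, 1], which is at most one.

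## 1 INTRODUCTION

Many recurring actions gain value when they are postponed. A stored summary has more to absorb after a long interval, and a promotion works better on customers who have not seen it lately. When many such actions share a budget, it is easy to choose good frequencies for them with a linear program. The difficulty is to realize these frequencies on a calendar, because actions with different periods collide.

Purely periodic policies (Simchi-Levi et al., 2021) and Randomize-Then-Interleave (Papadigenopoulos et al., 2022) resolve the collisions at a relative cost of $O(1/\sqrt K)$. This permits an absolute loss of order $L\sqrt K$ per round. Anonymous (2026, Theorem 1) reduced the loss to $L$ with Multiscale Buffered Interleaving (MBI). To our knowledge, theirs is the only earlier proof of a capacity-independent bound.

That proof has many parts. It analyzes the periods up to 16 in six packages, rounds longer periods to integers coprime to 30, and buffers them on geometric scales. Slots are allocated by dependent rounding, and failed requests are controlled by concentration inequalities. A script then verifies that the resulting losses add up to less than $L$.

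Is there a direct reason why one pull per round pays for all the collisions?

### 1.1 Our Contributions

1. **A short proof of the constant gap.** We prove the guarantee of Anonymous (2026, Theorem 1) for all bounded nondecreasing curves, all initial ages and all horizons (Theorem 1). After a standard LP step, the proof consists of one telescoping sum (Lemma A.1) and one counting argument (Lemma A.2). It treats all periods alike and uses no probability or numerical estimates.

2. **A deterministic planner.** The proof is an algorithm. It builds a calendar of length $h$ in polynomial time from the first $h$ values of each curve.

### 1.2 Literature Review

**Recovering-reward planning.** The model originates with Kleinberg & Immorlica (2018). The renewal relaxation and the near-integrality of its solutions are used by Simchi-Levi et al. (2021), Papadigenopoulos et al. (2022) and Anonymous (2026). Our Lemma 1 is a variant of this step. We also follow the last paper in writing off each arm's first pull and in concatenating calendars of growing length.

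**Periodic scheduling and balancing networks.** Letting two tasks take turns in one stream of slots is the basis of tree schedules (Bar-Noy et al., 2002) and of *folding* in pinwheel scheduling (Gąsieniec et al., 2022; Kawamura, 2026). Folding for pinwheel covering (Kawamura et al., 2025; Mishra, 2026) is the technique closest to ours. From it we take the window condition for fractional rates, and the observation that the losses from merging neighbouring rates telescope. Related merges with several slots per round appear in Mendoza-Cadena et al. (2026) and in the aggregation step of MBI. In all these constructions the merges form a forest.

Our switches are the balancers of Aspnes et al. (1994). Aharonson & Attiya (1995) showed that wiring balancers in cycles achieves splits that acyclic networks cannot. Cycles of rates under doubling also underlie the exact multiple covers of Graham & O'Bryant (2005). The step we believe to be new is to choose all merges at once, cycles allowed, as a fixed point of a monotone map. We need only the finite case of Tarski's (1955) theorem, and we include its proof.

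## 2 Model

There are $n$ arms and an integer capacity $1\le K\le n$. The age $d_i(t)$ of arm $i$ in round $t$ is the time elapsed since its previous pull. The initial ages $a_i=d_i(1)$ are arbitrary positive integers. A pull at age $d$ has expected reward $R_i(d)$, where $R_i:\{1,2,\dots\}\to[0,L]$ is known and nondecreasing. Neither concavity nor eventual saturation is assumed.

A feasible calendar of length $h$ is a sequence $C=(C_1,\dots,C_h)$ of subsets of $[n]$, each of size at most $K$. Its expected reward is

$$J_R(C;a)=\sum_{t=1}^h\sum_{i\in C_t}R_i(d_i(t)).$$

## 3 Offline Planning with a Constant Gap

### 3.1 Planning with FR

The benchmark is the renewal relaxation, in which arm $i$ spends a share $x_{ip}$ of its time on waits of length $p$:

$$\mathrm{UB}(R)=\sup\Big\{\sum_{i,p}\frac{R_i(p)}{p}x_{ip}\ :\ x\ge0,\quad \sum_{p\ge1}x_{ip}\le1\ \ (i\in[n]),\quad \sum_{i,p}\frac{x_{ip}}p\le K\Big\}.\tag{1}$$

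Fix a length $h\ge1$. Each arm will receive one period from $\mathcal P=\{1,\dots,h,\infty\}$, where $\infty$ means that it is never pulled and $1/\infty=0$. Give these options the values

$$c_i(p)=R_i(p)/p\quad(p\le h),\qquad c_i(\infty)=L/h.$$

The value $L/h$ stands in for all waits longer than the calendar.

**Lemma 1.** *There are periods $p_1,\dots,p_n\in\mathcal P$ with*

$$\sum_i c_i(p_i)\ge \mathrm{UB}(R)\qquad\text{and}\qquad m:=\sum_i \frac1{p_i}\le K+1.$$

To keep the construction finite, let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $h$. For $y\in[0,1]$, let $\langle y\rangle$ be the least element of $\mathcal F$ that is at least $y$. For $\ell\in[h]$ we have $y\le\langle y\rangle\le\lceil y\ell\rceil/\ell$, and therefore

$$\lceil\langle y\rangle\ell\rceil=\lceil y\ell\rceil.\tag{2}$$

FR works on $2n$ *nodes*: the $n$ arms and $n$ *switches*. Each switch has two exits. A token that reaches an arm is a pull of that arm.

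**Step 1. Choosing rates.** Take the periods of Lemma 1 and put $r_i=1/p_i\in\mathcal F$.

**Step 2. Wiring the switches.** Let $z\in\mathcal F^n$, and think of $z_j$ as the rate allowed on each exit of switch $j$. The switch creates tokens at rate $g_j$ and may receive further tokens at rate $w_j$, where

$$(g_j,w_j)=\begin{cases}\big(\min\{2z_j,1\},\ \max\{2z_j-1,0\}\big),& j\le K,\\[2pt] \big(0,\ \min\{2z_j,1\}\big),& j>K.\end{cases}\tag{3}$$

Label arm $i$ with $r_i$ and switch $j$ with $\langle w_j\rangle$. Sort all nodes by label, breaking ties arbitrarily. Write the sorted labels as $u_1\ge\dots\ge u_{2n}$, and define

$$\Phi(z)=(u_2,u_4,\dots,u_{2n}).$$

Starting from $z=(1,\dots,1)$, apply $\Phi$ until $\Phi(z)=z$. Then connect the exits of switch $j$ to the nodes in positions $2j-1$ and $2j$. Every node is thus fed by exactly one exit, and both nodes fed by switch $j$ have label at least $z_j$. Cycles and loops are allowed.

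**Step 3. Routing tokens.** In round $t=1,\dots,h$, switch $j$ creates $\lceil g_jt\rceil-\lceil g_j(t-1)\rceil$ tokens. While some switch holds a token, one such switch sends a token through an exit. Each switch uses its two exits alternately, and the alternation carries over between rounds. The round ends when no switch holds a token. The set $C_t$ consists of the arms that received a token in that round.

For example, take $K=1$, $h\ge3$, and three arms $A,B,C$ of rate $1/3$. The iteration stops at $z=(2/3,1/3,1/3)$. With suitable tie-breaking, switch 1 feeds switches 2 and 3, switch 2 feeds $A$ and $B$, and switch 3 feeds $C$ and switch 1. The calendar is $A,C,B,A,C,B,\dots$.

### 3.2 Planning guarantees

Table 1 compares the two constructions. The internal certificate of MBI has slightly more room than its theorem states, namely an expected loss of $0.98L$ per round. We prove the stated bound.

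*Table 1: Two proofs of inequality (4).*

| | MBI (Anonymous, 2026) | FR (this work) |
|---|---|---|
| Periods | short packages, near groups, far groups | one sorted list |
| Capacity | dependent rounding | at most $K$ tokens per round |
| Waiting times | buffers, tail bounds, deletions | alternation |
| The constant | numerical certificate | telescoping sum |
| Planner | randomized, expected polynomial time | deterministic, polynomial time |

**Theorem 1.** *For every $h\ge1$, FR produces a feasible calendar $C$ of length $h$ such that, for all initial ages $a$,*

$$J_R(C;a)\ge h\{\mathrm{UB}(R)-L\}-nL.\tag{4}$$

*Running the calendars of lengths $1,2,3,\dots$ in succession gives long-run average reward at least $\mathrm{UB}(R)-L$. For rational data, $C$ is computed in time polynomial in $n$, $h$ and the encoding length of $L$ and the values $R_i(p)$, $p\le h$.*

*Proof sketch.* A switch serves both of its nodes at the smaller of their two labels, so switch $j$ wastes rate $u_{2j-1}-u_{2j}$. At a fixed point, the switches lie in the same sorted list as the arms. The waste of the entire network is then a single alternating sum, which is at most one. It follows that at least $m-1$ tokens are created per round on average (Lemma A.1). Alternation ensures that a node labelled $u$ receives at most $\lceil u\ell\rceil$ tokens in any $\ell$ consecutive rounds (Lemma A.2). Hence arm $i$ rests at least $p_i$ rounds between pulls, and on average only one planned pull per round is missing. Appendix A gives the full proof.

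## 4 Conclusion

The constant planning gap follows from pairing neighbours in a sorted list of rates. Feedback lets all the pairings take place in one list, so their total cost is at most one pull per round. Anonymous (2026, Theorem 2) shows that a loss of $5L/36$ can be unavoidable. Our argument does not determine the best constant between $5/36$ and $1$.

## REFERENCES

Eran Aharonson and Hagit Attiya. Counting networks with arbitrary fan-out. *Distributed Computing*, 8(4):163–169, 1995.

Anonymous. Multiscale buffered interleaving: Constant-gap planning and online learning for recovering rewards. Submission to ICLR 2027, 2026.

James Aspnes, Maurice Herlihy, and Nir Shavit. Counting networks. *Journal of the ACM*, 41(5):1020–1048, 1994.

Amotz Bar-Noy, Aviv Nisgav, and Boaz Patt-Shamir. Nearly optimal perfectly periodic schedules. *Distributed Computing*, 15(4):207–220, 2002.

Leszek Gąsieniec, Benjamin Smith, and Sebastian Wild. Towards the 5/6-density conjecture of pinwheel scheduling. In *ALENEX*, pp. 91–103, 2022.

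Ron Graham and Kevin O'Bryant. A discrete Fourier kernel and Fraenkel's tiling conjecture. *Acta Arithmetica*, 118(3):283–304, 2005.

Akitoshi Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. *Proceedings of the National Academy of Sciences*, 123(32):e2530214123, 2026. Preliminary version in *STOC* 2024.

Akitoshi Kawamura, Yusuke Kobayashi, and Yosuke Kusano. Pinwheel covering. In *CIAC*, LNCS 15680, pp. 185–199, 2025.

Robert Kleinberg and Nicole Immorlica. Recharging bandits. In *FOCS*, pp. 309–319, 2018.

Mirabel Mendoza-Cadena, Arturo Merino, Mads Anker Nielsen, and Kevin Schewior. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. In *ICALP*, LIPIcs 374, Article 142, 2026.

Ahan Mishra. An optimal density bound for discretized point patrolling. In *SODA*, pp. 2846–2875, 2026.

Orestis Papadigenopoulos, Constantine Caramanis, and Sanjay Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. *Advances in Neural Information Processing Systems*, 35:20325–20337, 2022.

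Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

David Simchi-Levi, Zeyu Zheng, and Feng Zhu. Dynamic planning and learning under recovering rewards. In *ICML*, pp. 9702–9711, 2021.

Alfred Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2):285–309, 1955.

## A Proof of Theorem 1

We justify the three steps in order and then add up the rewards.

*Proof of Lemma 1.* Consider the finite LP

$$\max_{y,s\ge0}\ \sum_{i}\sum_{p\in\mathcal P}c_i(p)\,y_{ip}\qquad\text{subject to}\qquad\sum_{p\in\mathcal P}y_{ip}=1\ \ (i\in[n]),\qquad \sum_{i}\sum_{p\in\mathcal P}\frac{y_{ip}}p+s=K.$$

Given $x$ feasible for (1), keep its entries with $p\le h$ and put each arm's remaining share on $\infty$. This gives a feasible $y$. Its value is at least that of $x$, because $R_i(p)/p\le L/h$ for $p>h$. So the optimum is at least $\mathrm{UB}(R)$.

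An optimal vertex has at most $n+1$ positive variables, since the LP has $n+1$ equations. Each arm needs at least one of them, so at most one arm uses more than one option. For each arm, let $p_i$ be the most valuable option it uses. This choice does not decrease the objective. The arms that use a single option have total rate at most $K$, and the remaining arm, if there is one, has rate at most $1$. □

### A.1 The fixed point and its total rate

Two facts can be read from (3):

- **(F1)** $g_j+w_j\le2z_j$, with equality unless $j>K$ and $z_j>1/2$.
- **(F2)** At least one of $g_j$ and $w_j$ is an integer.

**Lemma A.1 (Total rate).** *The iteration in Step 2 reaches a fixed point after at most $nh^2$ changes of $z$. At this point, $\sum_j g_j\ge m-1$.*

*Proof.* Each label $\langle w_j\rangle$ is nondecreasing in $z_j$, and the $k$th largest entry of a list is nondecreasing in every entry. Thus $\Phi:\mathcal F^n\to\mathcal F^n$ preserves the coordinatewise order. The iteration starts at the largest element, so by induction its iterates are nonincreasing. Since $|\mathcal F|\le h^2+1$, each coordinate drops at most $h^2$ times.

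At the fixed point we have $z_j=u_{2j}$, so $z_1\ge\dots\ge z_n$. If $z_K\ge1/2$, then $\sum_jg_j=K\ge m-1$.

Otherwise $z_j<1/2$ for all $j>K$, and (F1) gives $g_j=2z_j-w_j$ for every $j$. The labels sum to at least $m+\sum_jw_j$. Hence

$$m-\sum_jg_j\;=\;m+\sum_jw_j-2\sum_jz_j\;\le\;\sum_{j=1}^n(u_{2j-1}-u_{2j})\;\le\;u_1-u_{2n}\;\le\;1.\qquad\square$$

### A.2 Routing and waiting times

A *move* is the passage of one token through one exit. The node fed by that exit *receives* the token. Creating a token does not count as receiving it.

**Lemma A.2 (Window bound).** *In any $\ell$ consecutive rounds of Step 3, a node labelled $u$ receives at most $\lceil u\ell\rceil$ tokens. In particular, every round ends after at most $2n$ moves, with its tokens at distinct arms.*

*Proof.* Fix a window of $\ell\le h$ consecutive rounds, and count only what happens inside it. By the rule for ending a round, no switch holds a token when the window begins.

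Suppose the bound fails, and consider the first move that breaks it. Say this move goes from switch $j$ to a node labelled $u$, so that $u\ge z_j$. Before the move, switch $j$ has received at most $\lceil\langle w_j\rangle\ell\rceil=\lceil w_j\ell\rceil$ tokens, by the choice of the move and (2). It has created at most $\lceil g_j\ell\rceil$ tokens, since $\lceil g_j(t+\ell)\rceil-\lceil g_jt\rceil\le\lceil g_j\ell\rceil$ for every $t$. By (F2) and (F1), the number of tokens it has sent, including the present one, is at most

$$\lceil g_j\ell\rceil+\lceil w_j\ell\rceil=\lceil(g_j+w_j)\ell\rceil\le\lceil2z_j\ell\rceil.$$

The exits alternate, so the number sent through either exit is at most

$$\big\lceil\lceil2z_j\ell\rceil/2\big\rceil=\lceil z_j\ell\rceil\le\lceil u\ell\rceil.$$

The receiving node is fed by no other exit. So the move does not break the bound, which is a contradiction.

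Taking $\ell=1$ and using $u\le1$ shows that each of the $2n$ nodes receives at most one token per round. This gives the last assertion. □

### A.3 Calendar and long-run guarantee

*Completion of the proof of Theorem 1.* Only switches $1,\dots,K$ create tokens, at most one each per round. By Lemma A.2, the tokens of a round end at distinct arms. So $C$ is feasible, and every token is a pull. If $N_i$ is the number of pulls of arm $i$, then Lemma A.1 gives

$$\sum_iN_i=\sum_j\lceil g_jh\rceil\ge h(m-1).\tag{5}$$

Let $J_i$ be the contribution of arm $i$ to $J_R(C;a)$. We claim that

$$J_i\ge h\,c_i(p_i)-L\,(hr_i+1-N_i).\tag{6}$$

If $p_i=\infty$, then $r_i=0$ and Lemma A.2 gives $N_i=0$, so both sides vanish.

Suppose $p_i\le h$. By Lemma A.2, a window of at most $p_i$ rounds contains at most one pull of arm $i$. Every pull after the first therefore occurs at age at least $p_i$. Since $R_i$ is nonnegative and nondecreasing,

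$$J_i\ge R_i(p_i)(N_i-1)=h\,c_i(p_i)-R_i(p_i)\,(hr_i+1-N_i).$$

The last factor is nonnegative, because $N_i\le\lceil hr_i\rceil$ by Lemma A.2. As $R_i(p_i)\le L$, this proves (6).

Summing (6) over the arms and applying Lemma 1 and (5), we obtain

$$J_R(C;a)\ge h\,\mathrm{UB}(R)-L\Big(hm+n-\sum_iN_i\Big)\ge h\,\mathrm{UB}(R)-L(h+n),$$

which is (4).

For the long-run bound we may assume $\mathrm{UB}(R)\ge L$, since rewards are nonnegative. Run the calendars of lengths $1,2,3,\dots$ in succession. If exactly $k$ of them are complete after $T$ rounds, then $k\le\sqrt{2T}$ and they cover at least $T-k$ rounds. Inequality (4) holds whatever ages a calendar inherits. The expected reward is therefore at least

$$(T-k)\{\mathrm{UB}(R)-L\}-knL.$$

Dividing by $T$ and letting $T\to\infty$ gives the long-run bound.

It remains to bound the running time. Step 1 needs an optimal vertex of a rational LP with $n(h+1)+1$ variables, which can be found in polynomial time (Schrijver, 1986). Step 2 evaluates $\Phi$ at most $nh^2+1$ times. Each evaluation computes $n$ labels $\langle w_j\rangle=\min_{\ell\in[h]}\lceil w_j\ell\rceil/\ell$ and sorts $2n$ fractions with denominators at most $h$. Step 3 makes at most $2nh$ moves. □
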